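# THE OPTIMAL GROWTH RATE OF THE HOEFFDING CONSTANT FOR TIME SERIES OF ORDER p

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider all time series of order $p$ whose one-step conditional distributions lie in a given family $\mathcal Q$, and let $C$ be the supremum of the Chernoff information over pairs in $\mathcal Q$. Assuming only $0<C<\infty$, we show that the best constant in a Hoeffding-type inequality valid for all these series is $e^{Cp+o(p)}$, as is their longest mixing time. If $\mathcal Q$ contains a pair that dominates all its ordered pairs in Blackwell's sense, both quantities are found up to constant factors. For autoregressions with standard normal noise and regression function bounded by a fixed $a$, both are of order $\sqrt p\,e^{a^2p/2}$. We deduce two thresholds, each sharp in the worst case over the true distribution. One is the largest order at which the invariant distribution can be tested. The other is the tail of the prior on the order that ensures posterior consistency under a prior mass condition.

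*Key words and phrases.* Higher-order Markov processes, Chernoff information, Coupling, Uniformly exponentially consistent tests, Posterior consistency.

## 1. Introduction

Many exponential bounds for dependent observations are derived from the following martingale inequality of Hoeffding (1963) and Azuma (1967).

**Theorem 1.** *Let $D_1,\dots,D_n$ be martingale differences. Suppose that $D_i$ lies in an interval of nonrandom length $r_i$ whose endpoints are known at time $i-1$. Then, for $x>0$,*
$$\Pr\Big(\Big|\sum_{i=1}^n D_i\Big|\ge x\Big)\le 2\exp\Big[-\frac{2x^2}{\sum_i r_i^2}\Big].$$

Glynn and Ormoneit (2002) combined this inequality with the Poisson equation to treat uniformly ergodic Markov chains. Tang (2007) treated time series of order $p$, in order to construct the tests needed for Bayesian consistency. When all one-step distributions dominate a common measure of mass $\delta$, his bound on the probability of a deviation $\epsilon$ behaves like $\exp(-n\epsilon^2/K)$, with $K$ of order $p\delta^{-2p}$.

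Later results reduce this constant. Let $\theta$ be the total variation diameter of the family of one-step distributions. Coupling one step at a time and using the mixing time inequality of Paulin (2015) gives order $p(1-\theta)^{-p}$. On countable spaces, the variation bound of Chazottes, Gallo and Takahashi (2023) gives $(1-\theta)^{-2p}$. Constants free of $p$ are available under contraction conditions [Alquier and Doukhan (2026)], but a bounded regression function need not satisfy these. The constant decides how long a memory a model can have before inference on its invariant distribution breaks down, so its true size matters.

We determine its exponential growth rate for every family of one-step distributions whose Chernoff diameter $C$ is positive and finite. The rate is exactly $C$. For families with a dominating pair we determine the constant up to bounded factors. In Tang's normal mixture model, with regression function bounded by $a$, his constant is of order $p2^pe^{2a^2p}$, while the optimal order is $\sqrt p\,e^{a^2p/2}$. For small $a$, stepwise coupling gives a rate of order $a$, whereas the true rate is $a^2/2$.

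Several ingredients have precedents. That adaptivity does not improve the exponent of Chernoff (1952) is known for channel discrimination [Hayashi (2009)]. Lemma 1 is a version that is uniform over an arbitrary family. The reduction of adaptive experiments to one dominating pair, in the sense of Blackwell (1953), is used in differential privacy [Kairouz, Oh and Viswanath (2017); Dong, Roth and Su (2022)]. Majority rules as a source of long memory appear in Bramson and Kalikow (1993). Our exact order comes from a coupling that tries to match whole words and abandons unpromising attempts by a sequential test in the spirit of Wald (1945).

Section 2 gives the assumptions and two upper bounds on the mixing time. Section 3 proves the inequality and its optimality. Section 4 treats tests and posterior consistency. The Appendix collects standard facts.

## 2. Assumptions

Let $\mathcal X$ be a standard Borel space and $\mathcal Q$ a set of probability measures on it. Write $\|P-Q\|=\sup_B|P(B)-Q(B)|$ and $\theta=\sup_{P,Q\in\mathcal Q}\|P-Q\|$.

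Let $\mathcal M_p$ be the set of Markov kernels $f$ from $\mathcal X^p$ to $\mathcal X$ with $f(z)\in\mathcal Q$ for every $z$. Such a kernel defines a time series: given the past, $X_{i+1}$ has distribution $f(Z_i)$, where $Z_i=(X_{i-p+1},\dots,X_i)$. Write $\Pr_z$ for its law when $Z_0=z$, and put
$$T(f)=\sup_{z,z'}\sum_{n=0}^\infty\big\|\Pr\nolimits_z(Z_n\in\cdot)-\Pr\nolimits_{z'}(Z_n\in\cdot)\big\|,\qquad T_p=\sup_{f\in\mathcal M_p}T(f).$$
If $T(f)<\infty$, then $\{Z_n\}$ has a unique invariant distribution, and its mixing time lies between $T(f)/2$ and $4T(f)$ (Lemma 5). The one-dimensional marginal of that distribution is denoted by $\pi_f$.

For $P,Q$ with densities $u,v$, define
$$\rho(s)=\int_{\{uv>0\}}u^sv^{1-s},\qquad C(P,Q)=-\log\min_{0\le s\le1}\rho(s),\qquad \beta_p=1-\|P^p-Q^p\|,$$
where $P^p$ is the product measure. The function $\rho$ is continuous and convex, and $C(P,Q)$ is the Chernoff information. Since $\min(x,y)\le x^sy^{1-s}$, we have $\beta_p\le e^{-pC(P,Q)}$. Throughout the paper we assume
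$$0<C:=\sup_{P,Q\in\mathcal Q}C(P,Q)<\infty.\tag{1}$$
Because $C\le-\log(1-\theta)$, this holds whenever $0<\theta<1$. In particular, it holds under Tang's minorization condition if $\mathcal Q$ has at least two members.

**Lemma 1.** *Let $\mu,\nu$ be laws on $\mathcal X^p$, each built from $p$ successive kernels with values in $\mathcal Q$. There is a constant $c$, depending only on $C$, such that*
$$1-\|\mu-\nu\|\ge\exp(-pC-cp^{3/4}).$$
*Consequently $T_p\le p\exp(pC+cp^{3/4})$.*

*Proof.* Fix $P,Q\in\mathcal Q$. Let $s$ be the smallest minimizer of $\rho$, and let $R$ have density $u^sv^{1-s}/\rho(s)$ on $\{uv>0\}$. With $\ell=\log(u/v)$, put
$$Y=\log\frac{dR}{dP}=C(P,Q)-(1-s)\ell,\qquad Y'=\log\frac{dR}{dQ}=C(P,Q)+s\ell .$$
Minimality gives $\mathrm E_R\ell=0$ if $0<s<1$, $\mathrm E_R\ell\ge0$ if $s=0$, and $\mathrm E_R\ell\le0$ if $s=1$. In every case $\mathrm E_RY\le C$ and $\mathrm E_RY'\le C$.

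Since $\mathrm E_Re^{-Y}\le1$, we have $\mathrm E_RY_-\le1$ and $\mathrm E_RY_-^2\le2$, and hence $\mathrm E_RY_+\le C+1$. The same holds for $Y'$. Put $y=4(C+1)\sqrt p$ and $B=\{Y\le y,\ Y'\le y\}$. Then $\eta:=R(B^c)\le1/(2\sqrt p)$. Under $R^*=R(\cdot\mid B)$,
$$\mathrm E_{R^*}Y\le\frac{C+\sqrt{2\eta}}{1-\eta},\qquad \mathrm E_{R^*}Y^2\le\frac{y(C+1)+2}{1-\eta}.$$
Thus $\log(dR^*/dP)=Y-\log(1-\eta)$ has mean at most $C+cp^{-1/4}$ and variance at most $c\sqrt p$ under $R^*$. So does $\log(dR^*/dQ)$.

For each word of length less than $p$, apply this construction to the next-step distributions of $\mu$ and $\nu$ after that word. Using jointly measurable densities, we obtain kernels that define a law $\bar R$ on $\mathcal X^p$. Under $\bar R$, each of $\bar Y=\log(d\bar R/d\mu)$ and $\bar Y'=\log(d\bar R/d\nu)$ is at most $pC+cp^{3/4}$ plus the terminal value of a martingale with $L^2$ norm at most $cp^{3/4}$. Jensen's inequality gives, with a larger $c$,
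$$1-\|\mu-\nu\|\ge \mathrm E_{\bar R}\,e^{-\max(\bar Y,\bar Y')}\ge\exp(-pC-cp^{3/4}).$$

Call the right side $b$. The bound applies to the laws of $Z_p$ from any two initial states. The $n$th term in $T(f)$ is therefore at most $(1-b)^{\lfloor n/p\rfloor}$, and $T(f)\le p/b$. □

The exact order will be obtained under a further condition. Call $(P,Q)\in\mathcal Q^2$ a **dominating pair** if, for every ordered pair $(P',Q')\in\mathcal Q^2$, some Markov kernel $\Gamma$ satisfies $P\Gamma=P'$ and $Q\Gamma=Q'$. By data processing, such a pair has $\|P-Q\|=\theta$ and $C(P,Q)=C$. Examples are given in Section 4.

**Lemma 2.** *If $(P,Q)$ is a dominating pair and $C\le C_0$, then $\rho(1/2)=e^{-C}$, $\theta^2\le2C$, and*
$$T_p\le c\,\frac{\min(p,1/C)}{\beta_p},$$
*where $c$ depends only on $C_0$.*

*Proof.* All constants below depend only on $C_0$.

*Step 1: symmetry.* Put $M=(P+Q)/2$, and write $P=(1+\psi)M$ and $Q=(1-\psi)M$ with $|\psi|\le1$. Some kernel $\Gamma$ interchanges $P$ and $Q$. Draw $\xi$ from $M$ and then $x$ from $\Gamma(\xi,\cdot)$. Then $x$ has law $M$, and $\mathrm E(\psi(\xi)\mid x)=-\psi(x)$. Equality of second moments forces $\psi(\xi)=-\psi(x)$ a.s. Hence $\psi$ is symmetric under $M$.

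It follows that $\rho(s)=\rho(1-s)$, so that
$$\rho:=\rho(1/2)=\int\sqrt{1-\psi^2}\,dM=e^{-C}.$$
Let $\Delta=\int\psi^2dM$. Then $1-\rho\le\Delta\le2(1-\rho)$, so $\Delta$ and $C$ are comparable. Also $\theta^2=(\int|\psi|\,dM)^2\le\Delta\le2C$. Under $P$ and $Q$, the variable $\psi$ has means $\Delta$ and $-\Delta$ respectively, and second moment $\Delta$.

Let $R=\rho^{-1}\sqrt{1-\psi^2}\,M$ and $\ell=\log[(1+\psi)/(1-\psi)]$. Both $\psi$ and $\ell$ are symmetric under $R$, and $\mathrm E_R\psi^2\le\Delta/\rho$. Since $\mathrm E_R\cosh(\ell/2)\le1/\rho$, also $\mathrm E_R\ell^2\le8\Delta/\rho$. The measure $\lambda=P^p\wedge Q^p$ has mass $\beta_p$, and
$$d\lambda=\rho^p\exp\Big(-\tfrac12\Big|\sum_{i=1}^p\ell(\xi_i)\Big|\Big)dR^p,\qquad \beta_p\ge\rho^p e^{-\sqrt{2p\Delta/\rho}},\tag{2}$$
where the inequality follows from Jensen's inequality.

*Step 2: a stopping rule.* Let $m=\lceil c_1/\Delta\rceil$, where $c_1\ge64e^{C_0}$ is a sufficiently large constant. For $\xi\in\mathcal X^p$, let $\tau(\xi)$ be the least $j\in[m,p]$ such that
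$$|\psi(\xi_1)+\dots+\psi(\xi_j)|>j\Delta/2,$$
and set $\tau(\xi)=p$ if there is none. We claim that
$$\mathrm E_{P^p}\tau+\mathrm E_{Q^p}\tau\le c\min(p,1/C),\qquad \lambda(\tau=p)\ge\beta_p/4.\tag{3}$$

Under either product law, Bernstein's inequality gives $\Pr(\tau>j)\le e^{-3j\Delta/32}$ for $j\ge m$. Together with $\tau\le p$, this proves the first assertion.

The second assertion is trivial if $p\le m$. Let $p>m$, and define
$$D=\Big\{\Big|\sum_{i=1}^p\psi(\xi_i)\Big|>p\Delta/4\Big\}\cup\Big\{\sum_{i=1}^p\psi(\xi_i)^2>2p\Delta/\rho\Big\}.$$
Bernstein's inequality gives $R^p(D)\le3e^{-\rho p\Delta/35}$. As $p\Delta>c_1$, (2) yields $\lambda(D)\le\beta_p/2$ when $c_1$ is large enough.

Now fix $\xi\notin D$ and permute its coordinates uniformly at random. Let $A_j$ be the average of the first $j$ values of $\psi$, minus the average of all $p$ values. This is a reverse martingale, and $\mathrm EA_m^2\le2\Delta/(m\rho)$. By Doob's inequality,
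$$\Pr\Big(\max_{m\le j\le p}|A_j|>\Delta/4\Big)\le\frac{32}{m\rho\Delta}\le\frac12 .$$
So at least half of the permutations of $\xi$ have $\tau=p$. Both $\lambda$ and $D$ are permutation invariant, and (3) follows.

*Step 3: the coupling.* Fix $f\in\mathcal M_p$ and $z,z'\in\mathcal X^p$. For a word $w$, let $f(zw)$ denote $f$ at the last $p$ symbols of $zw$. Choose kernels $\Gamma_w$ with
$$P\Gamma_w=f(zw),\qquad Q\Gamma_w=f(z'w).$$
By Lemma 7, $\Gamma_w(\xi,\cdot)$ can be realized measurably as the law of $\gamma(w,\xi,\omega)$, with $\omega$ uniform on $[0,1]$.

Let $(\xi,\xi')$ be a maximal coupling of $P^p$ and $Q^p$, and let $\omega_1,\dots,\omega_p$ be independent uniform variables, independent of it. Put $\tau=\tau(\xi)$ and $\tau'=\tau(\xi')$. Define
$$X_j=\gamma(X_1\cdots X_{j-1},\xi_j,\omega_j)\quad(j\le\tau),\qquad X'_j=\gamma(X'_1\cdots X'_{j-1},\xi'_j,\omega_j)\quad(j\le\tau').$$
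After its own stopping time, continue each sequence with the kernel $f$, using fresh independent randomness.

In the filtration of the variables driving $X$, the event $\{\tau\ge j\}$ is known at time $j-1$. Whether or not it occurs, $X_j$ has conditional law $f(Z_{j-1})$. Thus $X$ has law $\Pr_z$, and likewise $X'$ has law $\Pr_{z'}$.

Put $\sigma=\max(\tau,\tau')$. Given $\xi$, $\xi'$ and both paths up to $\sigma$, the two continuations have laws $\Pr_{Z_\sigma}$ and $\Pr_{Z'_\sigma}$, since they use only fresh randomness. On the event $\{\xi=\xi',\ \tau=p\}$ we have $Z_\sigma=Z'_\sigma$, and this event has probability at least $\beta_p/4$ by (3).

Let $T^{(N)}$ be $T(f)$ with the sum restricted to $n\le N$. Splitting the sum at $\sigma$ gives, for any measurable sets $B_n$,
$$\sum_{n\le N}\big[\Pr\nolimits_z(Z_n\in B_n)-\Pr\nolimits_{z'}(Z_n\in B_n)\big]\le c\min(p,1/C)+(1-\beta_p/4)\,T^{(N)}.$$
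Take the supremum over the sets and over $z,z'$. Since $T^{(N)}$ is finite, we may rearrange and then let $N\to\infty$. □

## 3. Main inequality

The **Hoeffding constant** $K_p$ is the least $K\ge1$ such that
$$\Pr\nolimits_z\Big(\Big|\sum_{i=1}^n[g(X_i)-\pi_f(g)]\Big|\ge n\epsilon\Big)\le4\exp(-n\epsilon^2/K)\tag{4}$$
for all $f\in\mathcal M_p$, $z\in\mathcal X^p$, $n\ge1$, $\epsilon>0$ and measurable $g:\mathcal X\to[0,1]$.

We bound it by the Poisson equation method of Glynn and Ormoneit (2002) and Tang (2007), grouping the martingale increments into blocks.

**Lemma 3.** $K_p\le5+72\,\theta^2T_p$.

*Proof.* Put $G(z)=\int g\,df(z)$ and $t=\lceil T_p\rceil\le2T_p$. The oscillation of $G$ is at most $\theta$. By Lemma 5, the series
$$h(z)=\sum_{k=0}^\infty[\mathrm E_zG(Z_k)-\pi_f(g)]$$
converges uniformly. It has oscillation at most $\theta t$ and solves $h(z)-\mathrm E_zh(Z_1)=G(z)-\pi_f(g)$. The sum in (4) equals $N_n+N'_n+h(Z_0)-h(Z_n)$, where
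$$N_n=\sum_{i=1}^n[g(X_i)-G(Z_{i-1})],\qquad N'_n=\sum_{i=0}^{n-1}[G(Z_i)-\pi_f(g)]+h(Z_n)-h(Z_0)$$
are martingales. We verify (4) with $K=\max(5,36\theta^2t)$.

If $\epsilon>2\theta$, the event in (4) implies $|N_n|\ge n\epsilon/2$, and Theorem 1 applies. If $\epsilon\le2\theta$ and $n\epsilon<3\theta t$, the right side of (4) exceeds one.

In the remaining case $n\ge t$ and $|h(Z_0)-h(Z_n)|\le n\epsilon/3$. Divide time into at most $2n/t$ blocks of length at most $t$. The increment of $N'$ over a block lies in a predictable interval of length $2\theta t$. Theorem 1 gives
$$\Pr\nolimits_z(|N_n|\ge n\epsilon/3)+\Pr\nolimits_z(|N'_n|\ge n\epsilon/3)\le2e^{-2n\epsilon^2/9}+2e^{-n\epsilon^2/(36\theta^2t)}.\qquad\square$$

For the lower bounds, fix distinct $P,Q\in\mathcal Q$ with densities $u,v$. Let
$$A=\Big\{z\in\mathcal X^p:\prod_i u(z_i)\ge\prod_i v(z_i)\Big\},\qquad f^*(z)=\begin{cases}P,&z\in A,\\ Q,&z\notin A.\end{cases}$$
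This series draws its next value from whichever distribution better explains its last $p$ values.

Consider $m$ consecutive windows $Z_0,\dots,Z_{m-1}$ of an i.i.d. sequence. Let $e_m$ be the larger of two probabilities: that some window lies outside $A$ under $P$, and that some window lies in $A$ under $Q$.

**Lemma 4.** (a) *We have $e_1\le\beta_p$, and $e_m\le32\rho(1/2)^{-6m}\beta_p$ for $m\le p$.*

(b) *If $e_m\le1/4$, then*
$$T_p\ge\frac{m}{16e_m},\qquad K_p\ge\frac{\|P-Q\|^2\,m}{32e_m}.$$

*Proof.* (a) The first bound holds because $P^p(A^c)+Q^p(A)=\beta_p$.

For the second, write $\rho=\rho(1/2)$, work under $P$, and put $r_i=v(X_i)/u(X_i)$. By stationarity we may use the windows $(X_{j+1},\dots,X_{j+p})$, $0\le j<m$. The product of the $r_i$ over any of them is at most $W_1W_2\prod_{i=m+1}^pr_i$, where
$$W_1=\max_{0\le j\le m}\prod_{i=j+1}^mr_i,\qquad W_2=\max_{0\le j\le m}\prod_{i=p+1}^{p+j}r_i .$$
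The three factors are independent, and $W_1,W_2\ge1$. Comparing densities gives $\Pr(\prod_{i=m+1}^pr_i\ge1/w)\le w\beta_{p-m}$ for $w\ge1$, where $\beta_0=1$.

The process $\rho^{-j}\prod_{i\le j}\sqrt{r_i}$ is a martingale, so Doob's $L^2$ inequality gives $\mathrm EW_1=\mathrm EW_2\le4\rho^{-2m}$. Hence some window lies outside $A$ with probability at most $16\rho^{-4m}\beta_{p-m}$. Finally, $\beta_p\ge\beta_m\beta_{p-m}$, and $\beta_m\ge\rho^{2m}/2$ by the Cauchy–Schwarz inequality. The argument under $Q$ is the same.

(b) Started from $Z_0\sim P^p$, the series $f^*$ agrees with an i.i.d. $P$ sequence until a window leaves $A$. Started from $Q^p$, it agrees with an i.i.d. $Q$ sequence until a window enters $A$. For $n<m\lfloor1/(4e_m)\rfloor$, the two probabilities of $\{Z_n\in A\}$ therefore differ by at least $1/2$. Summing over $n$ proves the bound on $T_p$.

Put $B=\{u>v\}$ and $d=\|P-Q\|=P(B)-Q(B)$. Then
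$$\pi_{f^*}(B)\le P(B)-d/2\quad\text{or}\quad\pi_{f^*}(B)\ge Q(B)+d/2.\tag{5}$$
Suppose the first holds. Under i.i.d. $P$ sampling, the events $\{Z_i\in A\}$ and
$$F_n=\Big\{\sum_{i=1}^n1_B(X_i)\ge n(P(B)-d/4)\Big\}$$
are decreasing in the independent variables $r_i$. Let $E_n=\{Z_0,\dots,Z_{n-1}\in A\}$. Harris's inequality gives
$$\Pr(E_n\cap F_n)\ge(1-e_m)^{\lceil n/m\rceil}\Pr(F_n),$$
and $\Pr(F_n)\to1$. The event $E_n\cap F_n$ has the same probability under $f^*$ started from $P^p$. On it, the sum in (4) with $g=1_B$ is at least $nd/4$. Letting $n\to\infty$ in (4) yields
$$\frac{d^2}{16K_p}\le-\frac{\log(1-e_m)}m\le\frac{2e_m}m .$$
In the second case of (5), start from $Q^p$ and use the ratios $u/v$. □

These bounds combine to give the main result.

**Theorem 2.** *Assume* (1).

(a) *We have*
$$\lim_{p\to\infty}\frac{\log K_p}p=\lim_{p\to\infty}\frac{\log T_p}p=C .$$

(b) *If $\mathcal Q$ has a dominating pair $(P,Q)$ and $C\le C_0$, then for every $p\ge1$,*
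$$K_p\asymp1+\frac{\theta^2}{C\beta_p},\qquad T_p\asymp\frac{\min(p,1/C)}{\beta_p},$$
*where the implied constants depend only on $C_0$. In particular, for a fixed such family, $K_p$ and $T_p$ are both of order $1/(1-\|P^p-Q^p\|)$.*

*Proof.* (a) Lemmas 1 and 3 show that both upper limits are at most $C$. For any distinct $P,Q\in\mathcal Q$, apply Lemma 4 with $m=1$ and $e_1\le e^{-pC(P,Q)}$. Both lower limits are then at least $C(P,Q)$. Take the supremum over pairs.

(b) The upper bounds follow from Lemmas 2 and 3. For the lower bounds put $m=\lceil1/C\rceil$. If $pC\ge1$, then $m\le p$, and Lemma 4(a) gives
$$e_m\le32e^{6(1+C_0)}\beta_p\le32e^{6(1+C_0)}e^{-pC}.$$
So there is $c_2\ge1$, depending only on $C_0$, such that $e_m\le1/4$ whenever $pC\ge c_2$. In that range Lemma 4(b) gives both lower bounds.

If $pC<c_2$, then $\beta_p\ge e^{-2c_2}/2$. Since $\theta^2\le2C$, it suffices to note that $K_p\ge1$ and $T_p\ge p$. The latter holds because the last coordinate of $Z_0$ remains in $Z_n$ for all $n<p$. □

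**Remark 1.** Under the hypothesis of (b), no rule of order $p$ is slower than the likelihood ratio rule $f^*$ by more than a constant factor. For families without a dominating pair, we obtain the exponent but do not determine the subexponential factor.

A systematic-scan Gibbs sampler on $p$ coordinates is a series of order $p$ with periodic kernels, and the same exponent governs it.

**Corollary 3.** *Let $\mathcal Q$ be convex and satisfy* (1). *Among systematic-scan Gibbs samplers on $\mathcal X^p$ whose full conditional distributions all lie in $\mathcal Q$, the supremum of the mixing times is $e^{Cp+o(p)}$.*

*Proof.* Lemma 1 applies to one sweep from any two configurations, which gives the upper bound.

For the lower bound take the target $(P^p+Q^p)/2$, with distinct $P,Q\in\mathcal Q$. Its full conditionals are $(UP+VQ)/(U+V)$, where $U$ and $V$ are the two product densities of the other coordinates; use $P$ when $U+V=0$. One update moves each of $P^p$ and $Q^p$ by at most $\int UV/(U+V)\le\beta_{p-1}$ in total variation. After $k$ sweeps, the two evolved laws are at distance at least $1-\beta_p-2kp\beta_{p-1}$. At the mixing time this distance is at most $1/2$. Now use $\beta_{p-1}\le e^{-(p-1)C(P,Q)}$ and take the supremum over pairs. □

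## 4. Application

We first give families with a dominating pair.

**Example 1.** Let $\mathcal Q$ consist of all mixtures of $N(h,1)$ with $|h|\le a$. These are the one-step distributions in the nonparametric mixture model of Tang (2007). The pair $P=N(a,1)$, $Q=N(-a,1)$ is dominating. To see this, draw $h,h'$ from the two mixing distributions, put $\kappa=(h-h')/(2a)$, and send $\xi$ to
$$\frac{h+h'}2+\kappa\xi+\sqrt{1-\kappa^2}\,\zeta,$$
where $\zeta$ is an independent standard normal variable.

Here $C=a^2/2$, $\theta=1-2\Phi(-a)$ and $\beta_p=2\Phi(-a\sqrt p)$, where $\Phi$ is the standard normal distribution function. By Theorem 2,
$$K_p\asymp\frac1{\Phi(-a\sqrt p)}\qquad(p\ge1,\ 0<a\le a_0),$$
with constants depending only on $a_0$. Thus $K_p$ stays bounded while $a^2p$ does. For fixed $a$, both $K_p$ and $T_p$ are of order $\sqrt p\,e^{a^2p/2}$. The rule $f^*$ has regression function $a\,\mathrm{sign}(z_1+\dots+z_p)$, so these orders are already attained without mixing over $h$.

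**Example 2.** Let $\mathcal Q$ consist of all measures $\delta\mu+(1-\delta)\nu$, with $\mu$ and $0<\delta<1$ fixed. Obtain $P$ and $Q$ by taking $\nu$ to be point masses at $x\ne y$.

If $\mu$ is nonatomic, this pair is dominating: send $x$ to $\nu$, send $y$ to $\nu'$, and fix all other points. Then $\beta_p=\delta^p$, so the minorization constant gives the correct exponent.

If $\mu$ is uniform on $d$ points, the pair is again dominating. Draw $(x',y')$ from $\nu\otimes\nu'$. If $x'\ne y'$, apply a permutation taking $(x,y)$ to $(x',y')$. Otherwise ignore the input and sample from the member of $\mathcal Q$ corresponding to $x'$. With $\eta=\delta/d$,
$$e^{-C}=2\sqrt{\eta(1-(d-1)\eta)}+(d-2)\eta>\delta .$$
On a finite alphabet, therefore, minorization overstates the exponent.

We turn to tests. Fix $f_0\in\mathcal M_p$, a measurable $g:\mathcal X\to[0,1]$ and $\epsilon>0$. On the basis of $(Z_0,X_1,\dots,X_n)$, test $f_0$ against
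$$\{f\in\mathcal M_p:|\pi_f(g)-\pi_{f_0}(g)|\ge\epsilon\}.$$
Let $r_{n,p}(f_0,g,\epsilon)$ be the infimum over tests of the sum of the two error probabilities. Each error is maximized over the initial state, and the second also over the alternative. Call a sequence $p_n\to\infty$ *testable* if $r_{n,p_n}(f_0,g,\epsilon)\to0$ for every $f_0\in\bigcup_p\mathcal M_p$, every $g$ and every $\epsilon$.

**Theorem 4.** *Assume* (1).

(a) *We have $r_{n,p}(f_0,g,\epsilon)\le8\exp[-n\epsilon^2/(4K_p)]$.*

(b) *Let $P,Q\in\mathcal Q$ be distinct, $g=1_{\{u>v\}}$ and $\epsilon=\|P-Q\|/2$. For each $p$, at least one of the i.i.d. nulls $f_0\equiv P$ and $f_0\equiv Q$ satisfies $r_{n,p}(f_0,g,\epsilon)\ge(1-\beta_p)^n$ for all $n$.*

(c) *A sequence is testable if $\limsup p_n/\log n<1/C$, and is not testable if this upper limit exceeds $1/C$. If there is a dominating pair, the sequence is testable if and only if $n\beta_{p_n}\to\infty$ for that pair.*

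*Proof.* (a) Reject when the sample mean of $g$ differs from $\pi_{f_0}(g)$ by at least $\epsilon/2$. Apply (4) to both errors.

(b) By (5), $f^*$ is an alternative for one of the two nulls, say $P$. Start both series from $P^p$. Their laws agree on the event $E_n$ in the proof of Lemma 4. The two errors of any test therefore sum to at least $\Pr(E_n)$, which is at least $(1-\beta_p)^n$ by Harris's inequality.

(c) The sufficient conditions follow from (a) and Theorem 2. Suppose that, for some pair, $n\beta_{p_n}$ is bounded along a subsequence. Then (b) keeps the error away from zero for one fixed null along a further subsequence. If $\limsup p_n/\log n>1/C$, this happens for any pair with $C(P,Q)$ close enough to $C$. □

In Example 1, the sequence $p_n$ is therefore testable if and only if
$$\frac{2\log n-\log\log n}{a^2}-p_n\longrightarrow+\infty .$$

Finally, let the order be unknown. Assume that the Kullback–Leibler divergence $\mathrm{KL}(P,Q)$ is finite for all $P,Q\in\mathcal Q$, as it is in Example 1. Let $\Pi$ be a prior on $\bigcup_p\mathcal M_p$. As usual, the transition densities are taken to be jointly measurable, and $\pi_f(g)$ and the order $\mathrm{ord}(f)$ measurable in $f$.

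The data form a stationary series with kernel $f_0\in\bigcup_p\mathcal M_p$. The posterior $\Pi_n$ uses the likelihood of $X_1,\dots,X_n$ conditional on the presample values. Let $D(f)$ be the expectation, over the past under $f_0$, of $\mathrm{KL}(f_0(\text{past}),f(\text{past}))$. For $\alpha,b>0$, consider the conditions
$$\Pi(D\le\eta)\ge\exp(-\eta^{-\alpha})\ \text{ for small }\eta,\qquad \Pi(\mathrm{ord}>p)\le\exp(-e^{bp})\ \text{ for large }p.\tag{6}$$
No entropy condition is imposed.

**Theorem 5.** *Assume* (1) *and the setting just described.*

(a) *Suppose that* (6) *holds with $b>\alpha C$. For every measurable $g:\mathcal X\to[0,1]$ and every $0<\gamma<(1-\alpha C/b)/(2+2\alpha)$,*
$$\Pi_n\big(|\pi_f(g)-\pi_{f_0}(g)|\ge n^{-\gamma}\big)\to0\quad\text{in probability}.$$

(b) *If $b<\alpha C$, there are an i.i.d. kernel $f_0$, a prior satisfying* (6), *a set $B$ and $\epsilon>0$ such that $\Pi_n(|\pi_f(B)-\pi_{f_0}(B)|\ge\epsilon)=1$ a.s. for all $n$.*

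*Proof.* (a) We follow the testing argument of Schwartz (1965); see also Ghosal and van der Vaart (2007). Choose $\kappa>\alpha/(1+\alpha)$ with $1-2\gamma-\kappa C/b>\kappa$, and put $p_n=\lceil(\kappa/b)\log n\rceil$. Then $\Pi(\mathrm{ord}>p_n)\le e^{-n^\kappa}$ for large $n$, and $K_{p_n}=n^{\kappa C/b+o(1)}$ by Theorem 2.

Let $\phi_n$ be the test in Theorem 4(a) with $\epsilon=n^{-\gamma}$. For large $n$, each of its errors on $\mathcal M_{p_n}$ is at most $4e^{-n^\kappa}$. Write $L_n(f)$ for the likelihood ratio of $f$ to $f_0$, and $V_n$ for the set in the statement. Conditioning on the presample values and using Fubini's theorem gives
$$\mathrm E\Big[(1-\phi_n)\int_{V_n}L_n\,d\Pi\Big]\le5e^{-n^\kappa}.\tag{7}$$

Put $\eta_n=n^{-1/(1+\alpha)}$, and let $\Pi'$ be $\Pi$ conditioned on $\{D\le\eta_n\}$. By (6) and Jensen's inequality,
$$\log\int L_n\,d\Pi\ge-n\eta_n-\int\log^+(1/L_n)\,d\Pi'.$$
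Since $\mathrm E\log(1/L_n(f))=nD(f)$ and $\mathrm E\log^+L_n(f)\le1$, the last integral has expectation at most $n\eta_n+1=o(n^\kappa)$. Thus $\int L_n\,d\Pi\ge e^{-n^\kappa/2}$ with probability tending to one. Together with (7) and $\mathrm E\phi_n\to0$, this proves (a).

(b) Choose $P,Q\in\mathcal Q$ and $t,b'>0$ such that $b<b'<\alpha(C'-t)$, where $C'=C(P,Q)$. The two measures are distinct and equivalent, so $\rho$ is minimized at some $s\in(0,1)$. Let $f_p$ equal $P$ on
$$A_p=\Big\{z\in\mathcal X^p:\prod_iu(z_i)\ge e^{tp}\prod_iv(z_i)\Big\}$$
and $Q$ elsewhere. Markov's inequality gives
$$Q^p(A_p)\le e^{-p(C'+st)},\qquad P^p(A_p^c)\le e^{-p(C'-t)}.$$

Start $f_p$ from $Q^p$ and run it for $k=\lceil e^{p(C'+st/2)}\rceil$ steps. The law of $Z_k$ is within $kQ^p(A_p)\to0$ of $Q^p$. Lemma 1, applied to the family $\{P,Q\}$, gives $T(f_p)\le e^{pC'+o(p)}$. By Lemma 5, the law of $Z_k$ is therefore also within $T(f_p)/k\to0$ of the invariant law. Hence $\|\pi_{f_p}-Q\|\to0$.

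Now take $f_0\equiv P$. Then
$$D(f_p)=P^p(A_p^c)\,\mathrm{KL}(P,Q)\le e^{-p(C'-t)}\,\mathrm{KL}(P,Q).$$
Give $f_p$ prior mass proportional to $\exp(-e^{b'p})$ for $p\ge p_0$. The second condition in (6) holds because $b'>b$. For the first, take the least $p$ for which the displayed bound is at most $\eta$. It satisfies $e^{b'p}=O(\eta^{-b'/(C'-t)})=o(\eta^{-\alpha})$, as required.

Let $B=\{u>v\}$. If $p_0$ is large, every $f_p$ with $p\ge p_0$ satisfies $|\pi_{f_p}(B)-P(B)|\ge\|P-Q\|/2$. The posterior is carried by these kernels. □

## APPENDIX

**Definition 1.** The mixing time of a Markov chain with a unique invariant law is the least $n$ for which its $n$-step law, from every initial state, is within $1/4$ of that law in total variation.

**Lemma 5.** *If $T(f)<\infty$, then $\{Z_n\}$ has a unique invariant law and converges to it uniformly at a geometric rate. The distance at time $n$ is at most $T(f)/(n+1)$. The mixing time lies between $T(f)/2$ and $4T(f)$.*

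*Proof.* Let $d(n)=\sup_{z,z'}\|\Pr_z(Z_n\in\cdot)-\Pr_{z'}(Z_n\in\cdot)\|$. The terms in $T(f)$ are nonincreasing, so $d(n)\le T(f)/(n+1)$. Some power of the kernel is therefore a strict contraction in total variation. This gives existence, uniqueness and geometric convergence. The largest distance to the invariant law at time $n$ lies between $d(n)/2$ and $d(n)$. The bounds on the mixing time follow from this and from $d(n+k)\le d(n)d(k)$. □

The next two inequalities can be found in Boucheron, Lugosi and Massart (2013, Chapter 2).

**Lemma 6.** (a) (Bernstein) *If $Y_i$ are independent and centered, $|Y_i|\le y$ and $\sum_i\mathrm EY_i^2\le w$, then $\Pr(\sum_iY_i\ge x)\le\exp[-x^2/(2w+2yx/3)]$ for $x>0$.*

(b) (Harris) *If two events $E,F$ are both decreasing in the same independent real random variables, then $\Pr(E\cap F)\ge\Pr(E)\Pr(F)$.*

**Lemma 7.** *The map $\gamma$ in Step 3 of Lemma 2 can be chosen universally measurable. The coupling is therefore well defined on a complete probability space.*

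*Proof.* Consider triples $(P',Q',J)$, where $J$ is a law on $\mathcal X^2$ with first marginal $M$, and the measures $(1\pm\psi(\xi))J(d\xi,dx)$ have second marginals $P'$ and $Q'$ respectively. These triples form a Borel set whose projection contains $\mathcal Q^2$. The Jankov–von Neumann theorem [Kechris (1995), Theorem 18.1] provides a universally measurable selection $J(P',Q')$ on the projection. The disintegration $J(d\xi,dx)=M(d\xi)\Gamma(\xi,dx)$, and its representation by a uniform variable, can be chosen jointly Borel in $(J,\xi,\omega)$. Compose these maps with $w\mapsto(f(zw),f(z'w))$. □

## References

Alquier, P. and Doukhan, P. (2026). Empirical concentration for chains with infinite memory. arXiv:2610.32265.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* **19** 357–367.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* **24** 265–272.

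Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

Bramson, M. and Kalikow, S. (1993). Nonuniqueness in g-functions. *Israel Journal of Mathematics* **84** 153–160.

Chazottes, J.-R., Gallo, S. and Takahashi, D. Y. (2023). Gaussian concentration bounds for stochastic chains of unbounded memory. *Annals of Applied Probability* **33**. arXiv:2001.06633.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* **23** 493–507.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society B* **84** 3–37.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* **35** 192–223.

Glynn, P. W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters* **56** 143–146.

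Hayashi, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory* **55** 3807–3820.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Kairouz, P., Oh, S. and Viswanath, P. (2017). The composition theorem for differential privacy. *IEEE Transactions on Information Theory* **63** 4037–4049.

Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability* **20**, no. 79.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. Verw. Gebiete* **4** 10–26.

Tang, Y. (2007). A Hoeffding-type inequality for ergodic time series. *Journal of Theoretical Probability* **20** 167–176.

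Wald, A. (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* **16** 117–186.
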